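# Dimension-Free Transition Density Estimation with Dirichlet Mixtures: The Sharp Exponent Is 3/8

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the transition density of a Markov process $x_t\in\mathbb R^D$, $t=1,\dots,T$, that follows an infinite mixture of Gaussian vector autoregressions. Chang and Sangrey (2020) state that a Dirichlet mixture posterior contracts at the rate $\sqrt{\log T}/\sqrt T$ in supremum Hellinger distance, with high prior probability. We show that no estimator has this property in the stated generality, and we determine the rate that does hold when the component parameters lie in a compact set. For every $D$, and with prior probability one, the posterior contracts at the faster rate $(\log T)^{3/8}/\sqrt T$, up to a power of $\log\log T$, uniformly over bounded sets of conditioning values. No estimator improves on the exponent $3/8$. The worst-case exponent over all mixing measures is $3D/4$.

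**Keywords:** Bayesian nonparametrics, curse of dimensionality, Dirichlet process, infinite Gaussian mixtures, transition densities

## 1 Introduction

A density forecast conditions on the current state of the economy. Forecasters therefore need an estimate of the transition density that is accurate at each state, and not merely on average. Infinite Gaussian mixtures are a popular way to obtain one, but their known convergence rates deteriorate as the number of series $D$ grows. This paper shows that, for almost every process a Dirichlet mixture prior generates, the exponent in the rate does not depend on $D$, and it computes that exponent.

Our starting point is Chang and Sangrey (2020), who propose escaping the curse of dimensionality by tolerating a small probability of failure. Their Theorem 5 states that, with prior probability $1-2\delta$, the posterior for the transition density contracts at the rate $\sqrt{\log T/T}$ in supremum Hellinger distance. We prove contraction with prior probability one at the rate

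$$\bar\epsilon_T:=\frac{(\log T)^{3/8}(\log\log T)^{12D}}{\sqrt T}=o\left(\sqrt{\frac{\log T}{T}}\right).\tag{1}$$

Each component has its own unknown intercept, autoregressive matrix and covariance. We also prove a lower bound, valid for all estimators, that matches (1) up to the power of $\log\log T$.

Our statement differs from theirs in two ways, and we show that theirs fails on both counts. First, our exceptional set is a set of data generating processes, whereas theirs is an event for a random compression drawn independently of the data. Some processes satisfying their assumptions cannot be estimated at the rate $\sqrt{\log T/T}$, however the estimator is randomized. Second, our supremum runs over an arbitrary bounded set of conditioning values. With an unrestricted supremum, no estimator is consistent. Our model is also narrower: the component parameters lie in a compact set, and the mixture labels are independent over time.

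The exponent comes from a count. About $\log T$ components matter in a sample of size $T$. There are about $N^{2D}$ coefficients in the conditional moments of order at most $N$, so moments of order $N\approx(\log T)^{1/(2D)}$ should determine these components. The remaining uncertainty then involves only frequencies up to $\sqrt N$ and outcomes of size up to $\sqrt N$. At a given conditioning value, this leaves $N^D$ unknowns and a local sample of size $TN^{-D/2}$. The squared error is therefore $N^{3D/2}/T=(\log T)^{3/4}/T$, and the dimension cancels.

Nearly parametric Hellinger rates for Gaussian mixtures go back to Ghosal and van der Vaart (2001). For i.i.d. location mixtures with sub-Gaussian mixing measures, Saha and Guntuboyina (2020) obtain the squared rate $(\log T)^{D+1}/T$, and Kim and Guntuboyina (2022) obtain the lower bound $(\log T)^D/T$. Jia et al. (2023) and Chen and Wu (2026) sharpen this theory. The closest conditional result is due to Jiang and Guntuboyina (2021). For mixtures of scalar regressions with $p$ regressors and known variance, they obtain the squared rate $(\log T)^{p+1}/T$ after averaging over the regressors. Tang and Ghosal (2007) prove consistency of Dirichlet mixtures for transition densities, and Norets and Stenborg Petterson (2026) obtain uniform rates for conditional densities in smoothness classes. Recovery of the mixing measure, an intermediate step for us, is studied for location mixtures by Nguyen (2013), Nguyen et al. (2026) and, when the true mixture is finite, Ascolani (2026).

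Several ideas in the proofs come from elsewhere. Guarantees for prior-almost-every truth originate with Doob (1949). The principle that two decompositions of a generic point must share a tangent space comes from work on tensor identifiability (Chiantini and Ottaviani, 2012; Casarotti and Mella, 2023). We quantify it with leave-one-out distances, as in Bhaskara et al. (2014), and with a volume bound in the style of Yomdin and Comte (2004). Our smoothing window is the product construction of Ingham (1934). Our lower bound compares prior masses as in Castillo (2008).

Section 2 specifies the model. Section 3 builds a sieve on which moments control the transition density. Section 4 gives the upper and lower bounds, and Section 5 concludes. Proofs are collected in the appendices.

## 2 Data Generating Process

Fix $A>0$, $\rho\in(0,1)$ and $0<\underline\sigma<1<\bar\sigma$. Placing $1$ between the last two bounds is only a choice of units. Let

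$$\Theta:=\{\theta=(a,B,\Sigma):\ |a|\le A,\ \|B\|_{\rm op}\le\rho,\ \underline\sigma I\preceq\Sigma\preceq\bar\sigma I\}.$$

We regard $\Theta$ as a convex body in $\mathbb R^d$ with coordinates $a_i$, $B_{ij}$, $\Sigma_{ii}/2$ and $\Sigma_{ij}$ for $i<j$. Let $\phi_\theta(\cdot\mid x)$ be the density of $\mathcal N(a+Bx,\Sigma)$.

**Definition 1 (Data Generating Process).** Given a probability measure $G$ on $\Theta$, the data $X_T=(x_1,\dots,x_T)$ form a Markov chain with law $P_G$, initial value $x_0=0$ and transition density

$$p_G(y\mid x):=\int\phi_\theta(y\mid x)\,dG(\theta).$$

When $G=\sum_kw_k\delta_{\theta_k}$, we identify $G$ with the list $(w_k,\theta_k)_{k\ge1}$.

These chains have uniformly bounded means and covariances. They are geometrically ergodic, because $p_G$ is positive and continuous and $\mathbb E[|x_t|\mid x_{t-1}]\le\rho|x_{t-1}|+C$. For discrete $G$, they therefore satisfy Assumptions 1 and 2 of Chang and Sangrey (2020).

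**Definition 2 (Regular Weights).** A sequence of positive weights summing to one is *regular* if

$$\sup_{j\ge1}\frac{\#\{k:e^{-j}<w_k\le e^{1-j}\}}{\log(j+1)}<\infty.$$

**Assumption 1.** *Under the prior $\Pi$, the atoms $\theta_k$ are independent of the weights and are i.i.d. from a law $H$ whose density on $\Theta$ is bounded above and away from zero.*

**Assumption 2.** *Under $\Pi$, the weights are almost surely regular.*

The Dirichlet process with base measure $H$ and any concentration $\alpha_0>0$ satisfies both assumptions. Its weights are the normalized points of a Poisson process with intensity $\alpha_0s^{-1}e^{-s}$ (Ferguson, 1973). The number of points in $(e^{-j},e^{1-j}]$ is Poisson with mean at most $\alpha_0$, so it is eventually below $\log j$ by Borel–Cantelli. Normalization only shifts the logarithmic scale. Any hyperprior on $\alpha_0$ is allowed. So are the geometric weights $b(1-b)^{k-1}$ that arise from the compression operator of Chang and Sangrey.

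**Definition 3 (Supremum Hellinger Distance).** With $h^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2$ and $0\le R\le\infty$, let

$$h_R(p,q):=\sup_{x\in\mathbb R^D:\ |x|\le R}h\big(p(\cdot\mid x),q(\cdot\mid x)\big).$$

Throughout, $L:=\log T$, $\ell:=\log\log T$, and $T$ is sufficiently large. The constants $c,C>0$ may change from line to line and do not depend on $T$. We write $W_1$ for the Wasserstein distance on $\Theta$.

## 3 Sieve Construction

### 3.1 Setting up the Problem

For $z=(u,x)\in\mathbb R^{2D}$, define

$$Q_\theta(z):=u'a+u'Bx+\tfrac12u'\Sigma u,\qquad\psi_\theta:=e^{Q_\theta},\qquad\Psi_G:=\int\psi_\theta\,dG(\theta).$$

Then $\Psi_G(u,x)=\mathbb E[e^{u'x_t}\mid x_{t-1}=x]$. For a power series $f$ in $z$, let $\|f\|_m$ be the Euclidean norm of its coefficients of total degree at most $m$. For a polynomial, $\|f\|$ is the norm of all its coefficients. Set

$$N:=\lceil L^{1/(2D)}\ell^6\rceil,\qquad\kappa:=N\ell^2,\qquad\epsilon:=e^\kappa/\sqrt T.$$

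The data determine $\Psi_G$ to within $\epsilon$ in the norm $\|\cdot\|_{3N}$ (Appendix B.1). In this section we list the weights in nonincreasing order, which does not affect Assumption 1.

### 3.2 Bounding the Mixing Measure by Its Moments

Moments of such low order cannot identify every mixture. They do identify the members of a sieve that eventually contains almost every list.

**Theorem 1 (Bounding the Mixing Measure).** *There are Borel sets $\mathcal G_T$ of lists, depending only on $\Theta$ and $T$, with the following properties.*

1. *For every regular weight sequence and $H^\infty$-almost every sequence of atoms, $G\in\mathcal G_T$ whenever $T$ is a sufficiently large power of two.*
2. *If $G,G'\in\mathcal G_T$ and $\|\Psi_G-\Psi_{G'}\|_{3N}\le\epsilon$, then $W_1(G,G')\le e^{1001\kappa}/\sqrt T$.*

The proof repeatedly improves a bound $W_1\le\epsilon e^\lambda$ to $W_1\le\epsilon e^{\lambda/2}$. At each stage the heavy components are already matched and can be linearized, so only about $\lambda$ components enter nonlinearly. If many of them had no counterpart in $G'$, then $G$ would lie in a set of very small volume.

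### 3.3 Representing the Transition Density

The factor $e^{1001\kappa}$ exceeds every power of $\log T$, so Theorem 1 does not give (1) directly. Its role is to make high frequencies and distant outcomes negligible. A local smoother handles what remains.

**Theorem 2 (Localizing the Transition Density).** *Fix $R<\infty$. There are sets $\mathcal C_T(X_T)$ of lists, depending only on $\Theta$, $R$ and the data, with the following properties.*

1. *Any $G,G'\in\mathcal C_T(X_T)$ satisfy $h_R(p_G,p_{G'})\le\bar\epsilon_T$.*
2. *For every regular weight sequence and $H^\infty$-almost every sequence of atoms, $P_G$-almost surely, $G\in\mathcal C_T(X_T)$ for all large $T$.*

Thus one procedure, which uses no prior, attains the rate (1) for every regular weight sequence and almost every choice of atoms.

## 4 Bayesian Nonparametrics and Convergence Rates

### 4.1 Contraction Rates

The posterior inherits the rate of Theorem 2.

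**Theorem 3 (Contraction Rate of the Transition Density).** *Let $D\ge1$ and $R<\infty$, and let $\Pi$ satisfy Assumptions 1 and 2. For $\Pi$-almost every $G$, $P_G$-almost surely,*

$$\Pi\left(G':\ h_R(p_{G'},p_G)>\frac{(\log T)^{3/8}(\log\log T)^{12D}}{\sqrt T}\ \middle|\ X_T\right)\to0.$$

In particular, for every $\eta>0$, the posterior contracts at the rate $(\log T)^{3/8+\eta}/\sqrt T$ in every dimension.

### 4.2 Lower Bounds

An *estimator* is any transition density $\widehat p_T$ computed from $X_T$ and an auxiliary random variable independent of $(G,X_T)$. This covers random compressions and draws from any posterior.

For $1\le\gamma\le2D$, let $\Pi_\gamma$ satisfy Assumption 1 with weights $w_k=V_k\prod_{j<k}(1-V_j)$, where the $V_k\sim\mathrm{Beta}(1,\alpha_0k^{1-1/\gamma})$ are independent. Then $\Pi_1$ is the Dirichlet process, and larger $\gamma$ gives more slowly decaying weights.

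**Theorem 4 (Lower Bound for Every Estimator).** *For every $\gamma\in[1,2D]$ and every sequence of estimators,*

$$\int P_G\left(h_0(\widehat p_T,p_G)\le\frac{(\log T)^{3\gamma/8}}{(\log\log T)^{15D}\sqrt T}\right)d\Pi_\gamma(G)\to0.$$

Since $h_0\le h_R$, the case $\gamma=1$ shows that the exponent in Theorem 3 is sharp for the Dirichlet process. The case $\gamma=2$ and Fatou's lemma show that, for any estimator and $\Pi_2$-almost every $G$,

$$\liminf_{T\to\infty}P_G\Big(h_0(\widehat p_T,p_G)\le C\sqrt{\log T/T}\Big)=0\quad\text{for all }C.$$

Hence Theorem 5 of Chang and Sangrey (2020) cannot hold for all the processes it covers, even at one conditioning value. The case $\gamma=2D$ identifies the worst case.

**Corollary 5 (Minimax Rate).** *Fix $R<\infty$, and let $G$ range over all probability measures on $\Theta$. The quantity*

$$\inf_{\widehat p_T}\sup_GP_G\left(h_R(\widehat p_T,p_G)>\frac{(\log T)^{3D/4}(\log\log T)^{m}}{\sqrt T}\right)$$

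*tends to zero for $m=6D$ and to one for $m=-15D$.*

Finally, the restriction to finite $R$ cannot be removed.

**Proposition 6 (Unbounded Conditioning Values).** *Under Assumption 1, for every $T$ and every estimator, $\int P_G\big(h_\infty(\widehat p_T,p_G)<1/2\big)\,d\Pi(G)=0$.*

## 5 Conclusion

For infinite mixtures of Gaussian vector autoregressions, the error in supremum Hellinger distance over bounded sets is $T^{-1/2}(\log T)^{3D/4+o(1)}$ in the worst case. For processes drawn from a Dirichlet process prior it is $T^{-1/2}(\log T)^{3/8+o(1)}$, and the posterior attains this rate. These results are asymptotic, and we have not optimized the powers of $\log\log T$. Determining those powers and allowing serially dependent mixture labels remain open.

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

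Bhaskara, A., Charikar, M., Moitra, A., and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *Proceedings of STOC*.

Brudnyi, Y. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.

Casarotti, A. and Mella, M. (2023). From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2.

Chang, M. and Sangrey, P. (2020). Feasible multivariate density estimation using random compression. Working paper, December 6.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Chiantini, L. and Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33.

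Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*. CNRS.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics*, 1.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability*, 3.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, 29.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9.

Jia, Z., Polyanskiy, Y., and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *Proceedings of COLT*.

Jiang, H. and Guntuboyina, A. (2021). A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816.

Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, 16.

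Mahler, K. (1962). On some inequalities for polynomials in several variables. *Journal of the London Mathematical Society*, 37.

Nguyen, T., Le, D., Bariletto, N., and Ho, N. (2026). Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates. arXiv:2612.13478.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *The Annals of Statistics*, 41.

Norets, A. and Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, 48.

Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *Journal of Statistical Planning and Inference*, 137.

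van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## Appendix A Moments and Mixing Measures

In this appendix,

$$K:=\lceil L\ell^2\rceil,\qquad r:=\lceil\ell^4\rceil,\qquad n:=6r+5.$$

Let $\mathcal P_m$ be the polynomials in $z$ of degree at most $m$, and let $b_k$ be the $(1,1)$ entry of the matrix $B$ in $\theta_k$. Note that $\kappa$ exceeds every fixed power of $\ell$ and that $\kappa=o(L)$.

### A.1 Polynomial Inequalities

We use three classical facts about polynomials $f,g$ in $k$ variables, where $\deg f\le m$ and $m\ge1$.

* **Remez inequality** (Brudnyi and Ganzburg, 1973). If $E$ is a measurable subset of a convex body $\mathcal B$, then $\sup_{\mathcal B}|f|\le(4k\,\mathrm{vol}(\mathcal B)/\mathrm{vol}(E))^m\sup_E|f|$.
* **Markov brothers' inequality.** On a cube of half-side $\eta$, $\sup|\partial^\nu f|\le(m^2/\eta)^{|\nu|}\sup|f|$. Consequently, $\|f\|$ and the supremum and $L_2$ norms of $f$ on $[-1,1]^k$ agree up to a factor $(m+1)^{Cm}$.
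* **Product inequality** (Mahler, 1962). $\|fg\|\ge2^{-k(\deg f+\deg g)}\|f\|\|g\|$.

**Lemma 1.** *Let $\mathsf a$ be affine with $\|\mathsf a\|\ge\eta$, where $0<\eta\le1$. For $q\in\mathcal P_m$ with $m\ge1$,*

$$\|\partial_jq+\mathsf aq\|\ge(\eta/C^m)^{m+2}\|q\|.$$

*Proof.* Write $q_s(z):=q(sz)$ for $s\ge1$. Then $\|(\partial_jq)_s\|\le(m/s)\|q_s\|$, while the product inequality gives $\|(\mathsf aq)_s\|\ge c^m\eta\|q_s\|$. Take $s=2m/(c^m\eta)$. It follows that $\|(\partial_jq+\mathsf aq)_s\|\ge\|q_s\|/s\ge\|q\|/s$. Undoing the dilation costs at most $s^{m+1}$. ∎

By our choice of coordinates, $Q_\theta$ is linear in $\theta$, and the coordinates multiply distinct monomials $M_1,\dots,M_d$. These monomials are the $u_i$, $u_ix_j$ and $u_iu_j$. Hence $\|Q_\theta\|=|\theta|$, and the coefficient of $u^\alpha x^\beta$ in $\psi_\theta$ is

$$c_{\alpha\beta}(\theta)=\sum_{\nu:\ M^\nu=u^\alpha x^\beta}\frac{\theta^\nu}{\nu!}.\tag{2}$$

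This polynomial has degree at most $|\alpha|$ and is nonzero exactly when $|\beta|\le|\alpha|$. Different $c_{\alpha\beta}$ have no monomial in common. Also, $\psi_\theta$ and its first two derivatives in $\theta$ are bounded in $\|\cdot\|_m$, uniformly in $m$ and $\theta\in\Theta$.

Define the operators $\nabla_j^\theta:=\partial_j-\partial_jQ_\theta$ on power series in $z$. They satisfy

$$\nabla_j^\theta(q\psi_{\theta'})=(\partial_jq+q\,\partial_jQ_{\theta'-\theta})\psi_{\theta'},\qquad\|\nabla_j^\theta f\|_{m-1}\le Cm\|f\|_m.\tag{3}$$

### A.2 Separation of Random Atoms

Call $(\theta_1,\dots,\theta_K)$ *separated* if $|b_j-b_k|\ge L^{-6}$ for $j\ne k$ and

$$\max_k\|q_k\|\le e^\kappa\Big\|\sum_{k\le K}q_k\psi_{\theta_k}\Big\|_{2N}\quad\text{for all }q_1,\dots,q_K\in\mathcal P_n.\tag{4}$$

**Lemma 2.** *Independent draws from $H$ are separated with probability at least $1-CL^{-3}$.*

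*Proof.* The first condition fails with probability at most $CK^2L^{-6}$. For the second, fix $k$ and condition on the other atoms.

By symmetry, at least $\frac12\binom{N+2D}{2D}$ monomials $u^\alpha x^\beta$ of degree at most $N$ have $|\beta|\le|\alpha|$. This number is at least $cL\ell^{12D}$, so it exceeds $K\dim\mathcal P_{3n}\le CL\ell^{8D+2}$. There is therefore a unit coefficient vector $g$, supported on these monomials, that is orthogonal to $\mathcal P_{3n}\psi_{\theta_j}$ for every $j\ne k$.

By (2), $\langle g,\psi_\theta\rangle$ is a polynomial in $\theta$ of degree at most $N$, with coefficient norm at least $1/N!$. Apply the Remez inequality on a fixed cube containing $\Theta$ and $[-1,1]^d$. It gives $|\langle g,\psi_{\theta_k}\rangle|\ge e^{-CN\ell}$ except with probability $CL^{-5}$.

Let $f:=\sum_jq_j\psi_{\theta_j}$. For $|\beta|\le n$, put

$$\mathcal D_\beta:=\sum_{|\nu|\le n-|\beta|}\frac{(-z)^\nu}{\nu!}(\nabla^{\theta_k})^{\beta+\nu}.$$

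Taylor's formula gives $\mathcal D_\beta(q_k\psi_{\theta_k})=\partial^\beta q_k(0)\,\psi_{\theta_k}$. By (3), $\mathcal D_\beta$ maps the $j$th term of $f$ into $\mathcal P_{3n}\psi_{\theta_j}$. Therefore

$$|\partial^\beta q_k(0)|\,|\langle g,\psi_{\theta_k}\rangle|=|\langle g,\mathcal D_\beta f\rangle|\le(CN)^n\|f\|_{2N}.$$

Thus $\|q_k\|\le e^{CN\ell}\|f\|_{2N}\le e^\kappa\|f\|_{2N}$. A union bound over $k$ finishes the proof. ∎

The next lemma compares two configurations that may depend on each other arbitrarily.

**Lemma 3.** *Let $(\theta_k)$ and $(\theta_k')$ be separated. Let $I\subset\{1,\dots,K\}$ have at most $r$ elements, and let*

$$f=\sum_{k\le K}q_k'\psi_{\theta_k'}+\sum_{i\in I}q_i\psi_{\theta_i},\qquad q'_k,q_i\in\mathcal P_2.$$

*Put $\eta_k:=\min\{1,\min_{i\in I}|\theta_i-\theta_k'|\}$. Then $\eta_k^{15}\|q_k'\|\le e^{2\kappa}\|f\|_{3N}$ for every $k$. If all $\eta_k\ge e^{-4\kappa}$, then all the multipliers $q_k'$ and $q_i$ have norm at most $e^{64\kappa}\|f\|_{3N}$.*

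*Proof.* If $I$ is empty, use (4). Otherwise fix $k$ with $\eta_k>0$, and let $i_0\in I$ minimize $|b_i-b_k'|$. Every other $i\in I$ has $|b_i-b_k'|\ge L^{-6}/2$. Choose $j$ with $\|\partial_jQ_{\theta'_k-\theta_{i_0}}\|\ge c\eta_k$.

Apply $(\nabla_j^{\theta_{i_0}})^3$ to $f$. This removes the term $i_0$ and leaves multipliers of degree at most five. By Lemma 1 with $m=2,3,4$, the multiplier of $\psi_{\theta'_k}$ now has norm at least $c\eta_k^{15}\|q_k'\|$.

Next, let $\partial_*$ be the derivative in the first coordinate of $x$. The corresponding operators are $\nabla_*^\theta=\partial_*-u'B\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. They commute for different $\theta$, because $u'B\mathbf e_1$ does not involve $x$. Hence $\prod_{i\in I\setminus\{i_0\}}(\nabla_*^{\theta_i})^6$ removes all remaining unprimed terms. The surviving multipliers have degree at most $n$. By Lemma 1, the one indexed by $k$ has norm at least

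$$c\eta_k^{15}(L^{-6}C^{-n})^{6r(n+2)}\|q_k'\|\ge\eta_k^{15}e^{-C\ell^{12}}\|q_k'\|.$$

By (3), the resulting series has $\|\cdot\|_{2N}$ norm at most $(CN)^n\|f\|_{3N}$. Now (4) for the primed atoms gives the first claim.

If all $\eta_k\ge e^{-4\kappa}$, the first claim gives $\|q'_k\|\le e^{62\kappa}\|f\|_{3N}$, and so $\|\sum_Iq_i\psi_{\theta_i}\|_{3N}\le CKe^{62\kappa}\|f\|_{3N}$. Apply (4) for the unprimed atoms. ∎

### A.3 Near Intersections Are Rare

**Lemma 4.** *Let $F:\mathbb R^r\times\mathbb R^m\to\mathbb R^M$ be polynomial of degree at most $k\ge1$, with Jacobian matrix $J$. Let $S(F,\eta,\sigma)$ be the set of $t$ for which some $\xi$ satisfies*

$$|F(t,\xi)|\le\eta,\qquad J(t,\xi)\text{ is injective},\qquad|J(t,\xi)(\tau,\zeta)|\ge\sigma|\tau|\text{ for all }(\tau,\zeta).$$

*Then $\mathrm{vol}(S)\le(6k(m+r))^{m+r}\,(18M\sqrt r\,\eta/\sigma)^r$.*

*Proof.* On the open set $\mathcal O$ where $J$ is injective, let $V:=(J'J)^{-1}$, with upper-left $r\times r$ block $V_{tt}$. The third condition says that $V_{tt}\preceq\sigma^{-2}I$. For $\Gamma>0$, define

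$$g:=\frac{|F|^2}{\eta^2}+\frac{\sigma^2\operatorname{tr}V_{tt}}r+\frac{|\xi|^2+\operatorname{tr}V}{\Gamma^2}.$$

The sets $S_\Gamma:=\{t:g(t,\xi)\le3\text{ for some }\xi\}$ increase with $\Gamma$ and cover $S$. It suffices to bound their volume.

By Sard's theorem, the gradient $\partial_\xi g:\mathcal O\to\mathbb R^m$ has a regular value $v$ with $|v|\le1/\Gamma$. For $t\in S_\Gamma$, the function $\xi\mapsto g(t,\xi)-v'\xi$ tends to infinity both at infinity and at the boundary of its domain. It therefore has a minimizer, at which $g\le3+\sqrt3+\sqrt g$ and hence $g<9$. So the $r$-dimensional manifold

$$\mathcal M:=\{(t,\xi)\in\mathcal O:\partial_\xi g=v,\ g<9\}$$

projects onto a superset of $S_\Gamma$. If $m=0$, the gradient equation is absent.

On $\mathcal M$ we have $|F|<3\eta$ and $|J(\tau,\zeta)|\ge\sigma|\tau|/(3\sqrt r)$. Let $F_E$ consist of the coordinates of $F$ in a set $E$ of size $r$. By Cauchy–Binet, the absolute Jacobian determinants on $\mathcal M$ satisfy

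$$\mathrm{Jac}(t)\le(3\sqrt r/\sigma)^r\sum_E\mathrm{Jac}(F_E).$$

A point of $\mathcal M$ with $F_E=y$ and $\mathrm{Jac}(F_E)\ne0$ is a nondegenerate solution of

$$\det(J'J)^2(\partial_\xi g-v)=0,\qquad F_E=y.$$

These are $m+r$ polynomial equations of degree at most $6k(m+r)$. By Bézout's theorem, they have at most $(6k(m+r))^{m+r}$ nondegenerate solutions. The area formula bounds $\int_{\mathcal M}\mathrm{Jac}(F_E)$ by this number times $(6\eta)^r$. It also gives $\mathrm{vol}(S_\Gamma)\le\int_{\mathcal M}\mathrm{Jac}(t)$. Sum over the at most $M^r$ sets $E$. ∎

### A.4 Bounding the Mixing Measure (Theorem 1)

*Proof.* Truncate all series at degree $3N$, so that they are vectors in $\mathbb R^M$ with $M\le L^2$.

**Step 1: The sieve.** Let $\mathcal L:=\{2000\cdot2^j\kappa:j\ge0\}\cap(0,2L]$. Given a list $G$ and $\lambda\in\mathcal L$, define the heavy indices

$$\mathsf H:=\{k\le K:w_k\ge\epsilon e^{3\lambda}\}.$$

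Let $P$ be the orthogonal projection onto the orthogonal complement of $\sum_{k\in\mathsf H}\mathcal P_2\psi_{\theta_k}$.

Take $I\subset\{1,\dots,K\}\setminus\mathsf H$ with $|I|=r$, and an integer $0\le s\le4\lambda\ell^2$. Let $t_I\in\mathbb R^r$ collect the first intercept coordinates of the atoms indexed by $I$. Write $\theta_k(t)$ for the atoms obtained by replacing $t_I$ with $t$. For $\xi=(v_j,\vartheta_j)_{j\le s}\in\mathbb R^{(d+1)s}$, set

$$F(t,\xi):=P\Big(\sum_{k\le K}w_k\psi_{\theta_k(t)}-\sum_{j\le s}v_j\psi_{\vartheta_j}\Big).$$

This map has degree at most $3N+1$ and does not depend on $t_I$. Let $\mathcal G_T$ consist of the lists satisfying three conditions:

* **(a)** $\sum_{k>K}w_k\le1/T$, and at most $\lambda\ell^2$ weights lie in $[v,ve^\lambda]$ for all $v\ge1/T$ and $\lambda\ge1$.
* **(b)** The first $K$ atoms are separated.
* **(c)** $t_I\notin S(F,L\epsilon,\epsilon e^{\lambda/5})$ for all $\lambda\in\mathcal L$ and all $I,s$ as above.

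Conditions (b) and (c) are semialgebraic in the first $K$ weights and atoms, so $\mathcal G_T$ is Borel.

Fix regular weights. There are $O(L\ell)$ weights above $T^{-2}$, and the others have total mass $o(1/T)$. Each interval in Definition 2 that meets $[1/T,1]$ contains $O(\ell)$ weights. Thus (a) holds for large $T$.

By Lemma 4 and Fubini's theorem, each instance of (c) fails with probability at most

$$\exp(C\lambda\ell^3+Cr\ell-r\lambda/5)\le e^{-r\lambda/6}.$$

There are at most $L^CK^r$ instances. Lemma 2 and Borel–Cantelli along $T=2^j$ prove the first claim.

For the second claim, take $G,G'$ as in the statement. We show that, for $\lambda\in\mathcal L$,

$$W_1(G,G')\le\epsilon e^\lambda\quad\Longrightarrow\quad W_1(G,G')\le\epsilon e^{\lambda/2}.\tag{5}$$

The premise is trivial for the largest element of $\mathcal L$, which exceeds $L$. Iterating (5) then gives $W_1\le\epsilon e^{1000\kappa}$, as required.

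**Step 2: Matching the heavy atoms.** Assume the premise of (5). Call $k,k'\le K$ *partners* if $|\theta_k-\theta'_{k'}|<L^{-6}/2$. By (b), each index has at most one partner. An optimal coupling places mass at most $2L^6\epsilon e^\lambda+2/T\le\epsilon e^{2\lambda}$ outside partner pairs.

Every $k\in\mathsf H$ therefore has a partner $k'$, with $w'_{k'}\le2w_k$ and $w_k|\theta_k-\theta'_{k'}|\le2\epsilon e^\lambda$. It follows that

$$|\theta_k-\theta'_{k'}|\le2e^{-2\lambda},\qquad w'_{k'}|\theta_k-\theta'_{k'}|^2\le8\epsilon e^{-\lambda}.\tag{6}$$

All other primed weights are at most $2\epsilon e^{3\lambda}$. Let $\mathsf W$ index those among them that are at least $\epsilon/K$. By (a), $s:=|\mathsf W|\le4\lambda\ell^2$. Put $\xi:=(w_k',\theta_k')_{k\in\mathsf W}$.

For $k\in\mathsf H$, the projection $P$ removes the first-order expansion of $\psi_{\theta'_{k'}}$ about $\theta_k$, and (6) bounds the remainder. The omitted atoms have total mass at most $2\epsilon$. Hence $|F(t_I,\xi)|\le C\epsilon\le L\epsilon$ for any choice of $I$.

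**Step 3: Few atoms are unmatched.** Call $i\le K$ *unmatched* if $w_i\ge\epsilon e^{\lambda/4}$ and $|\theta_i-\theta_k'|>e^{-4\kappa}$ for all $k\le K$. By (6), unmatched indices lie outside $\mathsf H$.

Suppose that $I$ consists of $r$ unmatched indices. For a direction $(\tau,\zeta)$ with $\zeta=(\dot v_k,\dot\vartheta_k)_{k\in\mathsf W}$, there are $p_k\in\mathcal P_2$ such that

$$J(t_I,\xi)(\tau,\zeta)=\sum_{i\in I}\tau_iw_iu_1\psi_{\theta_i}-\sum_{k\in\mathsf W}(\dot v_k+w_k'Q_{\dot\vartheta_k})\psi_{\theta_k'}+\sum_{k\in\mathsf H}p_k\psi_{\theta_k}.$$

Let $\mathfrak m$ be the largest norm of the multipliers on the right. Replace each $\theta_k$ in the last sum by its partner. Then (6) and Lemma 3 give

$$\mathfrak m\le e^{64\kappa}\big(|J(\tau,\zeta)|+CKe^{-2\lambda}\mathfrak m\big).$$

Since $\lambda\ge2000\kappa$, we get $|J(\tau,\zeta)|\ge\frac12e^{-64\kappa}\mathfrak m$. So $J$ is injective, and

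$$|J(\tau,\zeta)|\ge\epsilon e^{\lambda/4-65\kappa}|\tau|\ge\epsilon e^{\lambda/5}|\tau|.$$

This contradicts (c). There are therefore fewer than $r$ unmatched indices.

**Step 4: Improving the bound.** Now let $I$ be the set of all unmatched indices. Let $\mathsf M$ contain the other $i\le K$ with $w_i\ge\epsilon e^{\lambda/4}$. Each $i\in\mathsf M$ has a partner $i'$ within distance $e^{-4\kappa}$. Set

$$q'_{i'}:=w_i-w'_{i'}+w_iQ_{\theta_i-\theta'_{i'}}\qquad(i\in\mathsf M).$$

Set $q_k':=-w_k'$ for the remaining $k\le K$, and $q_i:=w_i$ for $i\in I$. Form $f$ as in Lemma 3, and let $\mathfrak m:=\max_{i\in\mathsf M}\|q'_{i'}\|$, with $\mathfrak m=0$ if $\mathsf M$ is empty. Note that

$$\|q'_{i'}\|^2=(w_i-w'_{i'})^2+w_i^2|\theta_i-\theta'_{i'}|^2.\tag{7}$$

The series $f$ differs from $\Psi_G-\Psi_{G'}$ only by the light atoms and by second-order Taylor remainders. Thus

$$\|f\|_{3N}\le CK(\epsilon e^{\lambda/4}+e^{-4\kappa}\mathfrak m).$$

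For $i\in\mathsf M$, separation gives $\eta_{i'}\ge L^{-6}/2$. The first part of Lemma 3 then yields $\mathfrak m\le CL^{90}e^{2\kappa}\|f\|_{3N}$. Together these bounds give $\|f\|_{3N}\le CK\epsilon e^{\lambda/4}$.

By the second part of Lemma 3, every multiplier in $f$ has norm at most $\epsilon e^{\lambda/4+65\kappa}$. Integrate a 1-Lipschitz function that vanishes somewhere on $\Theta$ against $G-G'$, and use (7). This gives

$$W_1(G,G')\le CK\epsilon e^{\lambda/4+65\kappa}\le\epsilon e^{\lambda/2},$$

which proves (5). ∎

## Appendix B From Mixing Measures to Densities

### B.1 Sample Moments

We can write $|x_t|\le\rho|x_{t-1}|+C(1+|e_t|)$, where the $e_t$ are i.i.d. standard normal vectors. Hence $\sum_{t\le T}|x_t|\le C\sum_{t\le T}(1+|e_t|)$. By the law of large numbers, there is a constant $R_0$ such that

$$\#\{t\le T:|x_t|>R_0\}\le T/8\tag{8}$$

holds eventually almost surely, and with probability tending to one uniformly in $G$.

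Let $\mathbf m(x)$ be the vector of monomials of degree at most $3N$, multiplied by the indicator of $[-1,1]^D$. Let $\mu_{G,\alpha}(x):=\mathbb E[x_t^\alpha\mid x_{t-1}=x]$. This is a polynomial of degree at most $|\alpha|$, and $\Psi_G=\sum_\alpha u^\alpha\mu_{G,\alpha}/\alpha!$. Consider the conditions

$$\frac1T\sum_{t=1}^T\mathbf m(x_{t-1})\mathbf m(x_{t-1})'\succeq e^{-\kappa/4}I,\qquad\max_{|\alpha|\le3N}\Big|\frac1T\sum_{t=1}^T\mathbf m(x_{t-1})\big(x_t^\alpha-\mu_{G,\alpha}(x_{t-1})\big)\Big|\le\frac{e^{\kappa/4}}{\sqrt T}.\tag{9}$$

**Lemma 5.** *Under $P_G$, the probability that (8) holds and (9) fails is at most $L^{-3}$. If $G$ and $G'$ both satisfy (9) for the same data, then $\|\Psi_G-\Psi_{G'}\|_{3N}\le\epsilon$.*

*Proof.* Each average in the second condition is a martingale average with second moment at most $e^{CN\ell}/T$. Chebyshev's inequality and a union bound handle that condition.

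The Gram matrix is within $T^{-1/4}$ of the average of the one-step conditional expectations of its terms, except with probability $L^CT^{-1/2}$. We have $p_G(y\mid x)\ge c$ for $|x|\le R_0$ and $y\in[-1,1]^D$. Under (8), that average therefore dominates $c\int\mathbf m\mathbf m'\succeq e^{-CN\ell}I$. This gives the first condition.

Finally, subtracting the averages in (9) for $G$ and $G'$ gives $\|\mu_{G,\alpha}-\mu_{G',\alpha}\|\le2e^{\kappa/2}/\sqrt T$. Sum over $\alpha$. ∎

### B.2 Local Smoothing

For $\Omega\ge2$, define the window

$$\chi_\Omega(s):=\prod_{j=1}^{\lceil\Omega^2\rceil}\frac{\sin(e\Omega s/j)}{e\Omega s/j}.$$

It is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $C\Omega\log\Omega$. Each factor with $j\le\Omega|s|$ has modulus at most $1/e$. With the product rule, this gives

$$|\chi_\Omega(s)|+\frac{|\chi_\Omega'(s)|}{\Omega\log\Omega}\le Ce^{-\Omega\min(|s|,\Omega)}.\tag{10}$$

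Take any $\varkappa\in[L^{1/(2D)},L]$, and set

$$\omega:=\ell\sqrt\varkappa,\qquad\Lambda:=\omega\ell^3,\qquad\delta:=\ell\Lambda^D/\sqrt T.$$

Fix a real, even Schwartz function $k_0$ whose Fourier transform equals one on $[-2,2]$. On $\mathbb R^{2D}$, define

$$\mathcal K(v):=\prod_{i=1}^{2D}\Lambda k_0(\Lambda v_i)\chi_{\omega\ell}(v_i).$$

The spectrum of $\chi_{\omega\ell}$ lies in $[-\Lambda,\Lambda]$. So the Fourier transform of $\mathcal K$ is bounded by $C$ and equals one on $[-\Lambda,\Lambda]^{2D}$.

In this subsection $z=(x,y)$. Let $\mathcal T$ contain the even $t\in[0,T-2]$ with $|x_t|\le R_0$, and put

$$\widehat f(z):=\frac1T\sum_{t\in\mathcal T}\mathcal K\big(z-(x_{t+1},x_{t+2})\big),\qquad f_{G,t}(z):=p_G(x\mid x_t)p_G(y\mid x),\qquad f_G:=\frac1T\sum_{t\in\mathcal T}f_{G,t}.$$

Under (8), $|\mathcal T|\ge T/4$. For $|x|\le R$, the ratio $f_G(x,y)/p_G(y\mid x)$ then lies in $[c,C]$, and it does not depend on $y$.

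**Lemma 6.** *For every probability measure $G$ on $\Theta$, with $P_G$-probability at least $1-L^{-3}$,*

$$|\widehat f-\mathcal K*f_G|(x,y)\le\delta\sqrt{p_G(y\mid x)}+\delta^2\quad\text{for all }|x|\le R,\ |y|\le\omega.\tag{11}$$

*Proof.* For $t\in\mathcal T$, $f_{G,t}$ is a mixture of Gaussian densities with bounded means and covariance eigenvalues in $[c,C]$. So $f_{G,t}(z)$ lies between $ce^{-C|z|^2}$ and $C$, and the gradient of its logarithm is at most $C(1+|z|)$ in norm. Consequently,

$$f_{G,t}(z-v)\le f_{G,t}(z)e^{C\omega\min(|v|,\omega)}\qquad(|z|\le2\omega).$$

For $\nu\in\{0,1\}^{2D}$, (10) gives

$$\Lambda^{-|\nu|}|\partial^\nu\mathcal K(v)|\le C\Lambda^{2D}e^{-c\omega\ell\min(|v|,\omega)}\prod_i(1+\Lambda|v_i|)^{-2}.$$

Let $Z:=\widehat f-\mathcal K*f_G$. By these two bounds, $T\Lambda^{-|\nu|}\partial^\nu Z(z)$ is a sum of at most $T$ martingale differences, each bounded by $C\Lambda^{2D}$ and with conditional variance at most $C\Lambda^{2D}p_G(y\mid x)$.

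By Freedman's (1975) inequality, a sum of $T$ martingale differences with bound $b$ and conditional variances at most $\sigma^2$ has $L_q$ norm at most $C(\sigma\sqrt{qT}+qb)$. With $q=\lceil\ell\rceil$, we obtain

$$\big\|\Lambda^{-|\nu|}\partial^\nu Z(z)\big\|_{L_q}\le C\ell^{-1/2}\Big(\delta\sqrt{p_G(y\mid x)}+\delta^2\Big).$$

Cover the region in (11) by at most $L^C$ cubes of side $1/\Lambda$. On each cube, $p_G$ varies by a bounded factor. The fundamental theorem of calculus, applied in each coordinate, bounds the supremum of $|Z|$ on a cube by the sum over $\nu$ of the averages of $\Lambda^{-|\nu|}|\partial^\nu Z|$ on that cube. By the Minkowski and Markov inequalities, (11) fails on a given cube with probability at most $(C/\sqrt\ell)^q$. This is smaller than every fixed power of $1/L$. ∎

For a small constant $\eta_0>0$ chosen below, consider the condition

$$G\{\theta':|\theta'-\theta|\le\eta_0\}\ge1/L\quad\text{for all }\theta\in\Theta.\tag{12}$$

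**Lemma 7.** *Suppose that (8) holds, that $G$ and $G'$ both satisfy (11) and (12), and that $W_1(G,G')\le e^\varkappa/\sqrt T$. Then*

$$h_R^2(p_G,p_{G'})\le C\varkappa^{3D/2}\ell^{9D+2}/T.$$

*Proof.* Write $W:=W_1(G,G')$ and $g:=f_G-f_{G'}$, and fix $|x|\le R$.

At frequency $\xi$, the Fourier transforms of the Gaussian components of $f_{G,t}$ are Lipschitz in their two parameters in $\Theta$, with constant $Ce^{-c|\xi|^2}$. Fourier inversion gives $|g-\mathcal K*g|\le CWe^{-c\Lambda^2}$. For $|y|\le\omega$, this is at most $\delta\sqrt{p_G(y\mid x)}$, because $p_G\ge e^{-C\omega^2}$ there. By (11),

$$|f_G-f_{G'}|\le C\delta\big(\sqrt{f_G}+\sqrt{f_{G'}}\big)+2\delta^2\qquad(|y|\le\omega).$$

Hence $|\sqrt{f_G}-\sqrt{f_{G'}}|\le C\delta$ on this region.

For the tails, let $\bar\phi(y):=\max_\theta\phi_\theta(y\mid x)\le Ce^{-c|y|^2}$. The function $\log\phi_\theta(y\mid x)$ is Lipschitz in $\theta$ with constant $C(1+|y|^2)$. Using (12) for the second bound, we get

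$$|g(x,y)|\le CW(1+|y|^2)\bar\phi(y),\qquad f_G(x,y)\ge cL^{-1}\bar\phi(y)e^{-C\eta_0(1+|y|^2)}.$$

If $\eta_0$ is small enough, depending only on $\Theta$ and $R$, then

$$\int_{|y|>\omega}\big(\sqrt{f_G}-\sqrt{f_{G'}}\big)^2dy\le\int_{|y|>\omega}\frac{g^2}{f_G}\,dy\le CLW^2e^{-c\omega^2}\le\frac1T.$$

The integral over all $y$ is thus at most $C\delta^2\omega^D=C\varkappa^{3D/2}\ell^{9D+2}/T$. Finally, $\sqrt{p_G(\cdot\mid x)}$ is the $L_2$ normalization of $\sqrt{f_G(x,\cdot)}$, whose norm is at least $c$, and likewise for $G'$. Normalizing increases the distance by at most a constant factor. ∎

### B.3 Localizing the Transition Density (Theorem 2)

*Proof.* Take $\varkappa:=1001\kappa$. When $T$ is a power of two, let $\mathcal C_T(X_T)$ consist of the $G\in\mathcal G_T$ for which (8), (9), (11) and (12) hold. For other $T$, use the set at the largest power of two below $T$.

Lemma 5, Theorem 1 and Lemma 7 show that any two members satisfy

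$$h_R^2(p_G,p_{G'})\le CL^{3/4}\ell^{21D+2}/T\le\bar\epsilon_T^2.$$

For almost every sequence of atoms, $G$ has full support, so (12) holds eventually by compactness. Condition (8) holds eventually almost surely. Theorem 1, Lemmas 5 and 6, and Borel–Cantelli along $T=2^j$ give the remaining conditions. ∎

## Appendix C Contraction Rates and Lower Bounds

### C.1 Contraction Rate of the Transition Density (Theorem 3)

*Proof.* Work under the joint law of $G\sim\Pi$ and the data. Let $E_j$ be the event that $G\in\mathcal C_T(X_T)$ for all $T\ge j$. By Theorem 2, these events increase to an event of probability one. By martingale convergence,

$$\liminf_{T\to\infty}\Pi\big(\mathcal C_T(X_T)\mid X_T\big)\ge\lim_{T\to\infty}\Pr(E_j\mid X_T)=\Pr(E_j\mid x_1,x_2,\dots).$$

The right side increases to one almost surely as $j\to\infty$. So the posterior concentrates on a set that eventually contains $G$ and has $h_R$-diameter at most $\bar\epsilon_T$. Fubini's theorem gives the statement. ∎

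### C.2 Perturbing the Weights

We now work under $\Pi_\gamma$ and redefine the tuning sequences:

$$K:=\lfloor(L/\ell)^\gamma\rfloor,\quad n:=\lfloor K^{1/(2D)}/\ell^{13}\rfloor,\quad N_1:=\lceil n\ell^{10}\rceil,\quad N:=\lceil n\ell^{12}\rceil,\quad r:=\sqrt n/\ell^3,\quad s:=\ell^{-4}.$$

Then $N^{2D}=o(K)$ and $N=o(L)$, while $r$ exceeds a positive power of $L$.

Given the mixture labels, $x_t$ is Gaussian with bounded mean and covariance eigenvalues in $[c,C]$. So there is $c_0>0$ such that its density is at most $Ce^{-2c_0|x|^2}$ for all $G$ and $t\ge1$.

Let $\varphi$ be the standard normal density on $\mathbb R^D$ and $\mathrm{He}_\alpha$ the Hermite polynomials. The functions $\mathrm{He}_\alpha\varphi$ are orthogonal in $L_2(1/\varphi)$, with squared norms $\alpha!$. Define

$$\|g\|_*:=\sup_xe^{-c_0|x|^2/4}\Big(\int\frac{g(x,y)^2}{\varphi(y)}\,dy\Big)^{1/2}.$$

**Lemma 8.** *With probability tending to one, the atoms have the following property. For all $\alpha\ne0$ and $\beta$ with $|\beta|\le|\alpha|\le N_1$, there is $\mathbf v\in\mathbb R^K$, depending measurably on the atoms, such that*

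$$\sum_kv_k=0,\qquad\sum_k|v_k|\le(9d)^N,\qquad\Big\|\sum_kv_k\phi_{\theta_k}(y\mid x)-x^\beta\mathrm{He}_\alpha(y)\varphi(y)\Big\|_*\le e^{-N}.$$

*Proof.* Let $\theta_*:=(0,0,I)$, and let $\mathcal B\subset\Theta$ be a cube about $\theta_*$ with small fixed half-side $\eta$. For $\theta\in\mathcal B$,

$$\phi_\theta(y\mid x)=\sum_{\alpha,\beta}c_{\alpha\beta}(\theta-\theta_*)\,x^\beta\mathrm{He}_\alpha(y)\varphi(y).\tag{13}$$

Indeed, integrating the left side against $e^{u'y-|u|^2/2}$ gives $\psi_{\theta-\theta_*}(u,x)$. For $|\alpha|=j\ge1$, Cauchy's estimate on $|u_i|=\sqrt{j/\eta}$ gives

$$\sqrt{\alpha!}\,\Big|\sum_\beta c_{\alpha\beta}(\theta-\theta_*)x^\beta\Big|\le(C\eta)^{j/2}e^{C\eta(1+|x|^2)}.$$

For small $\eta$, the terms of (13) with $|\alpha|>N$ therefore have total $\|\cdot\|_*$ norm at most $(C\eta)^{N/2}$, with $C$ independent of $\eta$.

Let $\mathcal A$ be the span of the polynomials $c_{\alpha\beta}(\cdot-\theta_*)$ with $|\beta|\le|\alpha|\le N$. By (2), they form a basis. The sets $\{\theta\in\mathcal B:|f(\theta)|>1\}$, $f\in\mathcal A$, have VC dimension $O(N^{2D})=o(K)$. For a class of VC dimension $m$, the expected uniform deviation of the empirical measure of $K$ draws is $O(\sqrt{m/K})$ (van der Vaart and Wellner, 1996). So, with probability tending to one, every such set that contains none of the first $K$ atoms has at most half the volume of $\mathcal B$. The Remez inequality then gives

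$$\sup_{\mathcal B}|f|\le(8d)^N\max_{k\le K:\ \theta_k\in\mathcal B}|f(\theta_k)|\qquad(f\in\mathcal A).$$

Fix $(\alpha,\beta)$ as in the statement. By (2), the corresponding basis coordinate of $f$ equals $\partial^\nu f(\theta_*)$ for some $|\nu|\le N_1$. By the Markov brothers' inequality, it is at most $(N^2/\eta)^{N_1}\sup_{\mathcal B}|f|=e^{o(N)}\sup_{\mathcal B}|f|$ in modulus.

By Hahn–Banach, this coordinate equals $\sum_kv_kf(\theta_k)$ for a vector $\mathbf v$ supported on the atoms in $\mathcal B$, with $\sum|v_k|\le e^{o(N)}(8d)^N$. Choosing the solution of least Euclidean norm makes it measurable and costs at most a factor $\sqrt K$. Taking $f=1$ shows that $\sum v_k=0$. By (13), the approximation error is at most $(9d)^N(C\eta)^{N/2}$, which is below $e^{-N}$ for small $\eta$. ∎

Let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$, and define

$$\mathcal V:=\operatorname{span}\{\partial^\alpha\varphi_s:n\le|\alpha|\le2n\},\qquad J:=\dim\mathcal V\asymp n^D,\qquad\chi(x):=\prod_{i\le D}\chi_{r\ell}(x_i).$$

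**Lemma 9.** *On the event of Lemma 8, there is a linear map $f\mapsto\mathbf v(f)\in\mathbb R^K$ on $\mathcal V$, depending only on the atoms, with $\sum_kv_k(f)=0$ and $\sum_k|v_k(f)|\le e^{CN}\|f\|_{L_2}$. The function $g_f:=\sum_kv_k(f)\phi_{\theta_k}$ satisfies*

$$\big\|g_f-\chi(x)f(y)\mathbf 1\{|y|\le r\}\big\|_*\le e^{-n/2}\|f\|_{L_2}.$$

*Moreover, $\int_{|y|>r}f^2/\varphi\le e^{-2n}\|f\|_{L_2}^2$.*

*Proof.* Let $f=\sum f_\alpha\partial^\alpha\varphi_s$ have unit $L_2$ norm. Its Fourier transform is a polynomial times $e^{-s^2|\xi|^2/2}$. Plancherel's theorem and the norm equivalence in Appendix A.1 give $\sum|f_\alpha|\le e^{Cn\ell}$. Cauchy's estimate with radius $s$ then gives $|f(y)|\le e^{Cn\ell-|y|^2/(4s^2)}$. Since $r^2/s^2=n\ell^2$, the last claim follows.

Next, we have the Hermite expansion

$$\partial^\alpha\varphi_s=(-1)^{|\alpha|}\sum_\nu\frac{(-(1-s^2)/2)^{|\nu|}}{\nu!}\,\mathrm{He}_{\alpha+2\nu}\,\varphi.$$

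Its coefficients have absolute sum at most $e^{D/2}$, and all its terms have degree at least $n$. Because $(2\nu)!\le4^{|\nu|}(\nu!)^2$, a term of degree $j$ has $L_2(1/\varphi)$ norm at most $j^n(1-s^2)^{j/2-n}$. As $s^2N_1\ge n\ell^2$, the truncation $\widetilde f$ of $f$ at Hermite degree $N_1$ is within $e^{Cn\ell-cn\ell^2}$ of $f$ in $L_2(1/\varphi)$.

The function $\chi$ is the characteristic function of a random vector bounded by $C\sqrt n/\ell$. Its Taylor polynomial $\widetilde\chi$ of degree $n-1$ has absolute coefficient sum at most $e^{C\sqrt n}$, and

$$|\chi-\widetilde\chi|(x)\le\frac{(C\sqrt n\,|x|/\ell)^n}{n!}\le e^{-2n}e^{c_0|x|^2/4}.$$

Thus $\widetilde\chi(x)\widetilde f(y)$ is a linear combination of the functions approximated in Lemma 8, with absolute coefficient sum at most $e^{Cn\ell}$. Let $\mathbf v(f)$ be the same combination of the vectors in that lemma. Then $\|g_f-\widetilde\chi\widetilde f\|_*\le e^{Cn\ell-N}$. Replacing $\widetilde f$ by $f\mathbf 1\{|y|\le r\}$ costs at most $Ce^{-n}$. Replacing $\widetilde\chi$ by $\chi$ then costs at most $Ce^{-2n+r^2/4}$. ∎

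### C.3 Lower Bound for Every Estimator (Theorem 4)

We use a consequence of Jensen's inequality and the triangle inequality. If $G$ and $G'$ are conditionally i.i.d. given a $\sigma$-field that determines $\widehat p_T$, then

$$\Pr\big(h_R(\widehat p_T,p_G)<\eta\big)^2\le\Pr\big(h_R(p_G,p_{G'})<2\eta\big).\tag{14}$$

*Proof.* **Step 1: A typical event.** Put $U_k:=1-\sum_{j\le k}w_j$ and $\alpha_k:=\alpha_0k^{1-1/\gamma}$. We have $\mathbb E[-\log U_K]=\sum_{k\le K}1/\alpha_k\le CL/\ell$. With probability tending to one, $U_K$ and $V_1,\dots,V_K$ therefore all exceed $T^{-1/20}$. In that case $\min_{k\le K}w_k\ge T^{-1/10}$.

Also with probability tending to one, $G$ gives mass at least $1/L$ to a fixed open set on which $\Sigma\succ\frac{1+\bar\sigma}2I$ and $B$ is small. Taking $B$ small enough, this implies

$$p_G(y\mid x)\ge cL^{-1}\varphi(y)e^{-c_0|x|^2}.\tag{15}$$

Call $G$ *typical* if these events and the event of Lemma 8 hold.

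**Step 2: The size of the perturbations.** Fix a typical $G$. On $\mathcal V$, define

$$[f]^2:=\int_{|y|\le r}\frac{f(y)^2}{p_G(y\mid0)}\,dy.$$

By Lemma 9, $[f]\ge c\|f\|_{L_2}$, so this is a norm. We claim that

$$\tfrac12[f]^2\le\int\frac{g_f(0,y)^2}{p_G(y\mid0)}\,dy\le2[f]^2,\qquad\iint\frac{g_f(x,y)^2}{p_G(y\mid x)}\,e^{-2c_0|x|^2}\,dy\,dx\le Cr^{-D}[f]^2.\tag{16}$$

By (15), the approximation error in Lemma 9 has squared norm at most $CLe^{-n}[f]^2$ in either integral. Since $\chi(0)=1$, the first part follows.

For the second part, let $|y|\le r$. If $|x|\le r$, the gradient of $\log p_G(y\mid x)$ in $x$ is at most $Cr$ in norm, so $p_G(y\mid0)/p_G(y\mid x)\le e^{Cr|x|}$. By (10), $\chi(x)^2\le Ce^{-cr\ell|x|}$ there. This region contributes at most $Cr^{-D}[f]^2$.

If $|x|>r$, then (15) bounds the same ratio by $CLe^{r^2/2+c_0|x|^2}$, while $\chi(x)^2\le Ce^{-cr^2\ell}$. This region contributes at most $e^{-r^2}[f]^2$, which proves (16).

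Set $\Delta^2:=Jr^D/T$ and $\mathsf B:=\{f\in\mathcal V:[f]\le\Delta\}$. Let $G_f$ be obtained by adding $\mathbf v(f)$ to the first $K$ weights. For $f\in\mathsf B$ we have $\sum|v_k(f)|\le T^{-1/3}$, because $N=o(L)$. So $G_f$ is a probability measure, and $|g_f|\le T^{-1/5}p_G$.

Bound each conditional Kullback–Leibler divergence by the corresponding chi-squared divergence. Then (16) gives

$$h_0^2(p_G,p_{G_f})\ge[f]^2/20,\qquad\mathrm{KL}(P_G\,\|\,P_{G_f})\le CTr^{-D}[f]^2\le CJ\qquad(f\in\mathsf B),\tag{17}$$

where the divergence is between the laws of $X_T$.

Let $\mathsf A$ be the set of $f\in\mathcal V$ for which $G_f$ has nonnegative weights and $h_0(p_G,p_{G_f})<\Delta/(5\ell^2)$. This set is convex and contains zero. By (17), it misses the sphere $[f]=\Delta/\ell^2$. Hence $\mathsf A\subset\ell^{-2}\mathsf B$.

**Step 3: Conditioning on all other directions.** Set $\mathbf v=0$ when the event of Lemma 8 fails. On that event, the approximation in Lemma 9 at $x=0$ shows that $\mathbf v$ is injective. Let $\mathcal S$ be generated by the atoms, the sticks $(V_k)_{k>K}$, and the projection of $(w_1,\dots,w_K)$ onto $\mathbf v(\mathcal V)^\perp$. Let $G'$ be a conditionally independent copy of $G$ given $\mathcal S$, $X_T$ and the estimator's randomization.

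The first $K$ weights have joint density

$$\prod_{k\le K}\frac{\alpha_k}{U_{k-1}}\Big(\frac{U_k}{U_{k-1}}\Big)^{\alpha_k-1}.$$

The perturbations preserve $U_K$, and hence all later weights. So the conditional prior $\pi$ given $\mathcal S$ is carried by $\{G_f:f\in\mathcal V\}$, with a density in $f$ proportional to the last display. For typical $G$, the logarithm of this density varies by at most $CK^2T^{-1/4}=o(1)$ on $\mathsf B$. Therefore

$$\pi(\mathsf A)\le2\ell^{-2J}\pi(\mathsf B).$$

Let $\mathcal R_f:=dP_{G_f}/dP_G$ be the likelihood ratio for $X_T$. By Markov's inequality,

$$\int_{\mathsf A}\mathcal R_f\,d\pi\le\ell^{J/2}\pi(\mathsf A)$$

except with $P_G$-probability $\ell^{-J/2}$. By (17), $\mathbb E_G(-\log\mathcal R_f)_+\le CJ+1$ on $\mathsf B$. The Jensen and Markov inequalities then give

$$\int_{\mathsf B}\mathcal R_f\,d\pi\ge\ell^{-J}\pi(\mathsf B)$$

except with probability $C/\log\ell$. Outside these two exceptional events, the conditional posterior mass of $\mathsf A$ is at most $2\ell^{-J/2}$.

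These bounds are uniform over typical $G$. So $\Pr(h_0(p_G,p_{G'})<\Delta/(5\ell^2))\to0$, and (14) gives $\Pr(h_0(\widehat p_T,p_G)<\Delta/(10\ell^2))\to0$. Finally,

$$\Delta^2\ge cn^{3D/2}\ell^{-3D}/T\ge cL^{3\gamma/4}\ell^{-24D}/T.$$

Hence $\Delta/(10\ell^2)>L^{3\gamma/8}\ell^{-15D}/\sqrt T$. ∎

### C.4 Minimax Rate (Corollary 5)

*Proof.* The lower bound is Theorem 4 with $\gamma=2D$.

For the upper bound, take $\varkappa=L$ in Appendix B.2. Let $\widehat p_T(\cdot\mid x)$ be the normalization of $\widehat f(x,y)_+\mathbf 1\{|y|\le\omega\}$, or any fixed density if this function vanishes. Conditions (8) and (11) hold with probability tending to one, uniformly in $G$.

Fourier inversion gives $|f_G-\mathcal K*f_G|\le Ce^{-c\Lambda^2}\le\delta^2$. As in Lemma 7, it follows that $|(\widehat f_+)^{1/2}-f_G^{1/2}|\le C\delta$ for $|x|\le R$ and $|y|\le\omega$. Moreover, $\int_{|y|>\omega}f_G\,dy\le Ce^{-c\omega^2}\le1/T$. After normalization,

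$$h_R^2(\widehat p_T,p_G)\le C\delta^2\omega^D=CL^{3D/2}\ell^{9D+2}/T\le L^{3D/2}\ell^{12D}/T.\qquad∎$$

### C.5 Unbounded Conditioning Values (Proposition 6)

*Proof.* Let $G'$ be a conditionally independent copy of $G$ given the data and the estimator's randomization. The posterior is absolutely continuous with respect to $\Pi$, so the law of $(G,G')$ is absolutely continuous with respect to $\Pi\otimes\Pi$. Almost surely, therefore, $b_j\ne b_k'$ for all $j,k$.

If $y\sim p_G(\cdot\mid m\mathbf e_1)$, then $y_1/m$ converges in law to $\sum_kw_k\delta_{b_k}$ as $m\to\infty$. The limits for $G$ and $G'$ are mutually singular. Hellinger distance does not increase under measurable maps, and it is lower semicontinuous under weak convergence. Hence $h_\infty(p_G,p_{G'})=1$ almost surely. Apply (14) with $\eta=1/2$. ∎
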